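# Clipped SGD for Non-convex Performative Prediction: The Exact Bias and Its Amplification by Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the asymptotic bias of clipped stochastic gradient descent (SGD) when the loss is non-convex and the data react to the deployed model. Li, Yemini and Wai (2024) bounded this bias from above and left a tight lower bound open. As in their work, the loss is smooth and bounded by $\ell_{\max}$, its gradients are bounded by $G$, and the distribution map is $\beta$-Lipschitz in total variation. The bias is the mean squared stationarity gap in the limit of small steps. Let $c\le G$ be the clipping threshold and $B=2\ell_{\max}\beta$.

First, the worst-case bias over all smoothness constants is exactly $B^2+(G-c)^2/4$ when $B\le (G+c)/2$. No method that sees only clipped gradients does better. Second, under a uniform variance bound we find the worst-case bias up to absolute constants, and it contains a multiplicative factor $G/c$. Third, we consider symmetric noise for which, with probability at least $p$, a gradient and its mirror image are both unclipped. Clipping then causes no bias on static data, yet it can multiply the performative bias $B^2$ by $(1+p)^2/(4p)$. This factor is sharp as $\beta\to0$.

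## 1 Introduction

A deployed model can change the population on which it is next trained. *Performative prediction* (Perdomo et al., 2020) models this feedback through a decision-dependent distribution. For strongly convex losses and weak feedback, SGD converges to a model that is optimal for the distribution it induces (Mendler-Dünner et al., 2020). Later work shows that finding such a model is hard under stronger feedback (Anagnostides et al., 2026), and obtains stable mixtures of models for convex losses (Farina and Perdomo, 2026). For non-convex losses, Li and Wai (2024) proved that SGD is stationary up to a bias. Their bound is $O(\beta)$ in general, and $O(\beta^2)$ with exact gradients or long deployment epochs.

Private training clips each stochastic gradient (Abadi et al., 2016), which creates a second bias. On static data with variance $\sigma^2$, Koloskova et al. (2023) showed that the resulting gradient norm is of order $\min\{\sigma,\sigma^2/c\}$ in the worst case. Chen et al. (2020) showed that this bias disappears for symmetric noise with enough mass near zero.

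Li, Yemini and Wai (2024) studied the two effects together. For strongly convex losses they showed that distribution shift amplifies the clipping bias. For non-convex losses, their Theorem 3 bounds the bias by

$$4\sigma B+16B^2+16(G-c)^2 \tag{1}$$

under a uniform variance bound $\sigma^2$. They note that the two effects enter additively, suspect that the bound can be improved, and pose a tight lower bound as an open problem. To our knowledge, (1) remains the best published bound in this setting.

We solve this problem for the asymptotic bias. Our contributions are:

- **The exact bias.** Without a variance assumption, we find the best bound that is independent of the smoothness constant. It equals $B^2+(G-c)^2/4$ for $B\le(G+c)/2$. The lower bound holds for every method based on clipped gradients, with any number of samples.
- **The role of the variance.** Under a uniform variance bound, the worst-case bias is of order $\min\{G^2,Gr,Gr^2/c\}$, where
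$$r=\min\{B,\sqrt{\sigma B}\}+(1-c/G)\min\{\sigma,\sigma^2/c\}.$$
The lower bound needs only a smoothness constant of order $G^2/\ell_{\max}$. When $r$ is small compared with $c$, selecting the output iterate reduces the error to $O(r^2)$.
- **Amplification under symmetric noise.** In the non-convex case, clipping can amplify the performative bias even where it has no bias of its own. We find the sharp factor as $\beta\to0$. The amplification affects almost every iterate, and it occurs with truncated Gaussian noise.

§2 gives the setup, §3 the main results, and §4 the output selection rule. All proofs are in the appendices.

**Notations.** We use the Euclidean norm and write $x_+=\max\{x,0\}$. The total variation distance is $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The constants $C,C_0,C_1$ are absolute. In bounds involving the horizon $T$ or the step size $\gamma$, the symbol $O(\cdot)$ may hide any other parameter.

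## 2 Problem Setup

An *instance* consists of a loss $\ell(\theta;z)$, with $\theta\in\mathbb R^d$, and a distribution map $\mathcal D(\theta)$. Define

$$f(\theta;\bar\theta)=\mathbb E_{Z\sim\mathcal D(\bar\theta)}\,\ell(\theta;Z),\qquad F(\theta)=\mathbb E_{Z\sim\mathcal D(\theta)}\nabla\ell(\theta;Z).$$

Gradients are taken in the first argument. A zero of $F$ is a *stationary performative stable* solution (Li and Wai, 2024), and $\|F\|^2$ is the stationarity gap.

Let $\mathrm{clip}_c$ be the projection onto the ball of radius $c$. We study the algorithm PCSGD of Li, Yemini and Wai, without constraints as in their non-convex analysis:

$$Z_{t+1}\sim\mathcal D(\theta_t),\qquad \theta_{t+1}=\theta_t-\gamma\big(\mathrm{clip}_c(\nabla\ell(\theta_t;Z_{t+1}))+\zeta_{t+1}\big). \tag{2}$$

The independent privacy noise $\zeta_{t+1}\sim\mathcal N(0,\sigma_{\rm DP}^2I)$ has a fixed variance, possibly zero. The mean update direction is

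$$h(\theta)=\mathbb E_{Z\sim\mathcal D(\theta)}\,\mathrm{clip}_c(\nabla\ell(\theta;Z)).$$

A run of length $T$ uses a constant step $\gamma=\gamma_T\le1$, where $\gamma_T\to0$ and $T\gamma_T\to\infty$. An example is $\gamma_T=T^{-1/2}$.

**Definition 1.** The *bias* of PCSGD is $\mathsf{Bias}=\limsup_{T\to\infty}\mathcal E_T$, where
$$\mathcal E_T=\frac1T\sum_{t<T}\mathbb E\|F(\theta_t)\|^2 .$$

This is the quantity bounded by (1). We assume the following for all arguments.

**A1.** $\|\nabla\ell(\theta;z)-\nabla\ell(\theta';z')\|\le L(\|\theta-\theta'\|+\|z-z'\|)$.

**A2.** $|\ell(\theta;z)|\le\ell_{\max}$ and $\|\nabla\ell(\theta;z)\|\le G$.

**A3.** $d_{TV}(\mathcal D(\theta),\mathcal D(\theta'))\le\beta\|\theta-\theta'\|$.

Some results also use a variance bound with $0<\sigma\le G$.

**A4.** $\mathbb E_{Z\sim\mathcal D(\bar\theta)}\|\nabla\ell(\theta;Z)-\nabla f(\theta;\bar\theta)\|^2\le\sigma^2$.

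These are the hypotheses of Theorem 3 in Li, Yemini and Wai (2024), with their relative-variance parameter $\sigma_1$ set to zero. A2 implies A4 with $\sigma=G$. We take $0<c\le G$, since a larger threshold acts like $c=G$. Throughout,

$$B=2\ell_{\max}\beta,\qquad M=\frac{G+c}2,\qquad \Delta=\frac{G-c}2,\qquad \varepsilon_T=\frac1{\gamma T}+\gamma^{1/3}.$$

## 3 Main Results for PCSGD

### 3.1 Exact Bias with Bounded Gradients

Define

$$\mathsf V=\begin{cases}B^2+(G-c)^2/4,&B\le M,\\ (G+c)B-Gc,&M\le B\le G,\\ G^2,&B\ge G.\end{cases}$$

**Theorem 1 (Upper bound).** *Under A1–A3, PCSGD satisfies $\mathcal E_T\le\mathsf V+O(\varepsilon_T)$.*

See Appendix B for the proof. The bound (1) exceeds the trivial value $G^2$ as soon as $c<3G/4$. In contrast, $\mathsf V<G^2$ for every threshold, provided that $B<G$.

The matching lower bound covers a wide class of algorithms. A *clipped-gradient method* may be randomized, deploy any models, observe the resulting samples, and evaluate $\mathrm{clip}_c(\nabla\ell(\theta;z))$ at any pairs $(\theta,z)$. It has no other access to $\ell$. This allows arbitrary step sizes, momentum, lazy deployment, and mini-batches of individually clipped gradients.

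**Theorem 2 (Lower bound).** *Fix $G,c,\ell_{\max}$, $\beta\ge0$ and $\delta>0$. For some finite $L$, there are one-dimensional instances $(\ell_\omega,\mathcal D)$, $\omega\in[0,1]$, that satisfy A1–A3 and have the following property. The output $\hat\theta$ of every clipped-gradient method obeys*

$$\int_0^1\mathbb E\,|F_\omega(\hat\theta)|^2\,d\omega\ \ge\ \mathsf V-\delta .$$

*In particular, PCSGD has $\mathsf{Bias}\ge\mathsf V-\delta$ on one of these instances.*

See Appendix C for the proof. In the construction, the part of each gradient beyond the threshold oscillates with a phase $\omega$ that clipping hides completely. The population follows the learner, which sustains an average slope close to $\min\{B,G\}$ although the loss is bounded.

Thus $\mathsf V$ is the exact worst-case bias over all $L$, and PCSGD is minimax optimal among clipped-gradient methods. Any improvement must use more information about the loss. DiceSGD (Zhang et al., 2024), for example, stores unclipped gradients and lies outside this class.

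### 3.2 Tight Bias with Bounded Variance

Under A4, define

$$\rho=\min\{B,\sqrt{\sigma B}\},\qquad b=\Big(1-\frac cG\Big)\min\Big\{\sigma,\frac{\sigma^2}c\Big\},\qquad r=\rho+b,$$

and let $\psi(x)=\min\{G^2,\,Gx,\,Gx^2/c\}$.

**Theorem 3.** *There is an absolute constant $C$ such that:*

1. *(Upper bound) Under A1–A4, $\mathcal E_T\le C\psi(r)+O(\varepsilon_T)$.*
2. *(Lower bound) For all $G,c,\sigma,\ell_{\max},\beta$ and all $L\ge200G^2/\ell_{\max}$, some one-dimensional instance satisfies A1–A4 and has $\mathsf{Bias}\ge\psi(r)/C$ from every initial point.*

See Appendix D for the proof. The condition on $L$ is mild, because A1 and the bound on $\ell$ already force $\|\nabla\ell\|^2\le4L\ell_{\max}$.

Theorem 3 differs from (1) in two ways. First, the sum $\sigma B+B^2$ is replaced by the minimum $\rho^2=\min\{\sigma B,B^2\}$. Second, the two effects are not additive. Take $\sigma=B\le c$. Without clipping the worst-case bias is of order $B^2$, and with clipping it is of order $(G/c)B^2$.

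The factor $G/c$ comes from steep regions that clipping makes the iterates cross slowly. When $r\ll c$, it is carried by a small fraction of the iterates. It therefore does not conflict with the first-moment bounds of Koloskova et al. (2023).

### 3.3 Bias Amplification under Symmetric Noise

We next consider noise for which clipping is harmless on static data.

**A5.** There is $p\in(0,1]$ such that the following holds at every $\theta$. For $Z\sim\mathcal D(\theta)$, the noise $\xi=\nabla\ell(\theta;Z)-F(\theta)$ has the same law as $-\xi$, and
$$\Pr\big(\|F(\theta)+\xi\|\le c\ \text{ and }\ \|F(\theta)-\xi\|\le c\big)\ge p .$$

The last inequality holds if $\|F\|\le c/2$ and $\Pr(\|\xi\|\le c/2)\ge p$. A5 is a variant of the condition of Chen et al. (2020). Let

$$\Gamma(\kappa)=\frac{(1+\kappa)^2}{4\kappa}.$$

**Theorem 4 (Upper bound).** *Under A1–A3 and A5, $\mathcal E_T\le\Gamma(1/p)B^2+O(\varepsilon_T)$.*

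When $\beta=0$, the bias is zero for every $p$, and $p$ affects only the speed of convergence. When $\beta>0$, it affects the limit.

**Theorem 5 (Lower bound).** *Let $c<S<G$. Let $X$ be a symmetric random variable on $[-S,S]$ whose density is bounded below by a positive constant, and set*

$$\kappa=\frac{\mathbb E\min\{1,c/|X|\}}{\Pr(|X|<c)} .$$

*For every $\delta\in(0,1)$ and all sufficiently small $\beta>0$, there is a two-dimensional instance that satisfies A1–A3 for some $L$ and has these properties:*

1. *At every $\theta$, we have $\|F(\theta)\|\le c/2$, and the noise $\xi$ has the law of $Xe$ for a fixed unit vector $e$.*
2. *There is a vector $F^\star$ with $\|F^\star\|^2\ge(1-\delta)^3\,\Gamma(\kappa)B^2$ such that, from every initial point,*
$$\frac1T\sum_{t<T}\mathbb E\|F(\theta_t)-F^\star\|^2\to0 .$$

**Corollary 1.** *Let $c<G$.*

1. *For $p\in(0,1)$, the supremum of $\mathsf{Bias}/B^2$ over all $L$ and all instances satisfying A1–A3 and A5 tends to $(1+p)^2/(4p)$ as $\beta\downarrow0$.*
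2. *If $X$ is $\mathcal N(0,s^2)$ conditioned on $[-S,S]$, with $c<s\le S<G$, then the factor in Theorem 5 satisfies $\Gamma(\kappa)\ge\frac14\log(s/c)$.*

See Appendix E for the proofs. On the instances of Theorem 5, unclipped SGD has bias at most $B^2$, by Theorem 1 with $c=G$. Clipping can thus multiply the bias by an arbitrarily large factor, at all but a vanishing fraction of the iterates.

The reason is geometric. For small $F$, we have $h\approx JF$, where $J$ is positive definite with condition number $\kappa$. On static data, such a preconditioner preserves the stationary points. Distribution shift, however, can sustain a slope of $B$ along the direction of motion $h$. If $F$ and $h$ form an angle $\vartheta$, then $\|F\|$ can stay near $B/\cos\vartheta$. The largest value of $1/\cos^2\vartheta$ is the constant $\Gamma(\kappa)$ of Kantorovich (1948).

## 4 Reducing the Bias by Output Selection

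The factor $G/c$ in Theorem 3 can be removed when $r$ is small compared with $c$. Set $n=\lceil\gamma^{-2/3}\rceil$, run (2) for $T+n$ steps, and compute

$$\hat h_t=\frac{\theta_t-\theta_{t+n}}{n\gamma},\qquad t<T. \tag{3}$$

*Accept* the index $t$ if $\|\hat h_t\|\le c/20$. Output $\hat\theta=\theta_t$ for a uniformly chosen accepted $t$, or $\theta_0$ if none is accepted. The rule uses only the iterates, so it preserves any differential privacy guarantee of the trajectory.

**Theorem 6.** *There are absolute constants $C_0,C$ such that the following holds when $r\le c/C_0$. Under A1–A4,*

$$\limsup_{T\to\infty}\mathbb E\|F(\hat\theta)\|^2\le Cr^2 .$$

*Conversely, for sufficiently large $L$, every clipped-gradient method has expected stationarity gap at least $r^2/C$ on some instance satisfying A1–A4.*

See Appendix F for the proof. That appendix also shows that a condition relating $r$ to $c$ is needed. If $4c\le\rho\le G$, every output rule based on the PCSGD trajectory has worst-case gap at least $G\rho/20$.

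**Conclusions.** The non-convex bias bound of Li, Yemini and Wai can be improved to $\mathsf V$ under A1–A3, and no further without dependence on $L$. With a uniform variance bound, its correct order is $\psi(r)$. Under symmetric noise, clipping amplifies the bias caused by distribution shift.

These results concern the limit at a fixed privacy noise level. Our transient term is $O(T^{-1/4})$ for $\gamma=T^{-3/4}$. This is slower than the $O(T^{-1/2})$ term that accompanies (1), and we do not claim that it is optimal. We also have not determined the tight dependence on the relative-variance parameter $\sigma_1$.

## A Useful Facts

Write $v^2=c^2+d\sigma_{\rm DP}^2$. The update direction in (2) has conditional mean $h(\theta_t)$ and conditional second moment at most $v^2$. By A1 and A3, $h$ is $(L+2c\beta)$-Lipschitz. For $R\ge0$, define

$$Q_R(\theta)=\langle F(\theta),h(\theta)\rangle-R\|h(\theta)\| .$$

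The first potential in the next lemma is the one used by Li and Wai (2024). The second is obtained from it by inf-convolution in the deployed model.

**Lemma 1.** *Under A1–A3 with $R=B$, and under A1–A4 with $R=8\rho$, there is a continuous $W:\mathbb R^d\to[-\ell_{\max},\ell_{\max}]$ such that*

$$W(\theta+x)\le W(\theta)+\langle F(\theta),x\rangle+R\|x\|+\tfrac L2\|x\|^2\quad\text{for all }\theta,x. \tag{4}$$

*Proof.* By A2 and A3, $f(\theta;\cdot)$ is $B$-Lipschitz. Together with A1, this gives (4) for $W(\theta)=f(\theta;\theta)$ and $R=B$. It also covers the second claim when $\sigma\ge B$, since then $\rho=B$.

Suppose $\sigma<B$, so that $\sigma\le\rho=\sqrt{\sigma B}$. Define

$$W(\theta)=\min_{\bar\theta}\big\{f(\theta;\bar\theta)+2\rho\|\theta-\bar\theta\|\big\}.$$

This function is Lipschitz and takes values in $[-\ell_{\max},\ell_{\max}]$. A minimizer satisfies $\|\theta-\bar\theta\|\le\ell_{\max}/\rho$. The segment from $\theta$ to $\bar\theta$ therefore splits into at most $1+B/\rho$ pieces, on each of which $\mathcal D$ changes by at most $1/2$ in total variation.

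The two distributions at the ends of a piece dominate a common measure of mass at least $1/2$. Let $\bar g$ be the mean of $\nabla\ell(\theta;\cdot)$ under this measure after normalization. By A4 and Jensen's inequality, the mean under either distribution is within $\sqrt2\sigma$ of $\bar g$. Summing over the pieces gives

$$\|\nabla f(\theta;\bar\theta)-F(\theta)\|\le3\sigma(1+B/\rho)\le6\rho .$$

Using the same $\bar\theta$ as a candidate at $\theta+x$, we get

$$W(\theta+x)\le W(\theta)+\langle\nabla f(\theta;\bar\theta),x\rangle+2\rho\|x\|+\tfrac L2\|x\|^2 .$$

The last two displays imply (4) with $R=8\rho$. ∎

We apply (4) over windows of steps, as in the ODE method (Borkar, 2008), so that the noise averages out. The recursion is continued past time $T$ where needed.

**Lemma 2.** *Let $R$ be as in Lemma 1, let $\hat h_t$ be as in (3), and put $e_t=\hat h_t-h(\theta_t)$. Then $\mathbb E\|e_t\|=O(\gamma^{1/3})$ uniformly in $t$. Moreover,*

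$$\frac1T\sum_{t<T}Q_R(\theta_t)\le U_T,$$

*where $U_T\ge0$ is a random variable with $\mathbb EU_T=O(\varepsilon_T)$.*

*Proof.* The error $e_t$ is an average of $n$ martingale differences plus the average of $h(\theta_{t+j})-h(\theta_t)$ over $j<n$. Since $\mathbb E\|\theta_{t+j}-\theta_t\|\le n\gamma v$,

$$\mathbb E\|e_t\|\le v/\sqrt n+(L+2c\beta)n\gamma v=O(\gamma^{1/3}).$$

Apply (4) with $x=-n\gamma\hat h_t$ to obtain

$$Q_R(\theta_t)\le\frac{W(\theta_t)-W(\theta_{t+n})}{n\gamma}+(G+R)\|e_t\|+\frac{Ln\gamma}2\|\hat h_t\|^2 .$$

The differences $W(\theta_t)-W(\theta_{t+n})$ sum over $t<T$ to at most $2n\ell_{\max}$. Also $\mathbb E\|\hat h_t\|^2\le v^2$ and $n\gamma\le2\gamma^{1/3}$. Averaging over $t$ proves the claim. ∎

**Lemma 3.** *If $\Psi$ is bounded and has a Lipschitz gradient, then*
$$\frac1T\sum_{t<T}\mathbb E\langle\nabla\Psi(\theta_t),h(\theta_t)\rangle\to0 .$$

*Proof.* Taylor expansion gives
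$$\mathbb E\Psi(\theta_{t+1})-\mathbb E\Psi(\theta_t)=-\gamma\,\mathbb E\langle\nabla\Psi(\theta_t),h(\theta_t)\rangle+O(\gamma^2).$$
Sum over $t$ and divide by $\gamma T$. ∎

Several constructions use the distribution map

$$\mathcal D_\beta(\theta)=\mathrm{Unif}[\theta-1/\beta,\ \theta],\qquad\theta\in\mathbb R,\ \beta>0 .$$

It satisfies A3. If $Z\sim\mathcal D_\beta(\theta)$, then $\theta-Z$ is uniform on $[0,1/\beta]$.

## B Proof of Theorem 1

Every vector $g$ with $\|g\|\le G$ satisfies

$$\Big\|g-\frac Mc\,\mathrm{clip}_c(g)\Big\|\le\Delta .$$

Indeed, the left side is $\|g\|\Delta/c$ if $\|g\|\le c$, and $|\|g\|-M|$ otherwise. Put $x=(M/c)h$. Taking expectations gives $\|F-x\|\le\Delta$ and $\|x\|\le M$. Hence

$$\|F\|^2\le\Delta^2+2\langle F,x\rangle-\|x\|^2=\frac{2M}cQ_B+\Delta^2+2B\|x\|-\|x\|^2 .$$

The maximum of $2By-y^2$ over $0\le y\le M$ is $B^2-(B-M)_+^2$. Lemma 2 now yields

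$$\mathcal E_T\le\Delta^2+B^2-(B-M)_+^2+O(\varepsilon_T).$$

The constant term equals $\mathsf V$ when $B\le G$. For $B\ge G$, use $\|F\|\le G$. ∎

## C Proof of Theorem 2

The construction rests on the identity

$$\mathrm{clip}_c\big(u+s\,(|u|-c)_+\big)=\mathrm{clip}_c(u)\qquad\text{for }u\in\mathbb R,\ |s|\le1. \tag{5}$$

If $|u|\le M$, the argument on the left has magnitude at most $M+\Delta=G$.

Choose $\bar q,\bar s\in[0,1)$ and $\epsilon>0$. Let $q,s:\mathbb R\to[-1,1]$ be Lipschitz and $1$-periodic, with means $\bar q,\bar s$ and with $q(0)=0$. Require each to have magnitude one outside a set of measure $\epsilon$ per period. Smoothed square waves have these properties. Define

$$\bar\chi=\int_0^1(M|q|-c)_+\ \in\ [(1-\epsilon)\Delta,\ \Delta].$$

**The case $\beta>0$.** Assume $M\bar q+\Delta\bar s<B$, and put $a=M\bar q+\bar\chi\bar s\in[0,B)$. For an integer $N$, let $u(x)=Mq(N\beta x)$ on $[0,1/\beta]$ and $u=0$ elsewhere. Let $\chi=(|u|-c)_+$. Take $\mathcal D=\mathcal D_\beta$ and

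$$\ell_\omega(\theta;z)=\int_0^{\theta-z}\big[u(x)+s(K(x+z)+\omega)\chi(x)\big]dx-\frac a{2\beta}.$$

Then

$$\nabla\ell_\omega(\theta;z)=u(\theta-z)+s(K\theta+\omega)\,\chi(\theta-z). \tag{6}$$

This gradient is bounded by $G$ and is Lipschitz in $(\theta,z)$, uniformly in $\omega$.

We now bound the loss. The integrand vanishes outside $[0,1/\beta]$, so it suffices to consider an upper limit $y\in[0,1/\beta]$. On that interval, $u+\bar s\chi$ has period $1/(N\beta)$ and mean $a$. Therefore

$$\Big|\int_0^y(u+\bar s\chi)-ay\Big|\le\frac{2G}{N\beta}.$$

The function $s-\bar s$ has a primitive bounded by $2$. Integration by parts gives, for every phase $\varphi$,

$$\Big|\int_0^y\big(s(Kx+\varphi)-\bar s\big)\chi(x)\,dx\Big|\le\frac2K\Big(\Delta+\int|\chi'|\Big).$$

Finally, $|ay-a/(2\beta)|\le a/(2\beta)<\ell_{\max}$. Choosing first $N$ and then $K$ large ensures $|\ell_\omega|\le\ell_{\max}$. Thus A1–A3 hold.

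By (5) and (6), the clipped gradient map does not depend on $\omega$, and neither does $\mathcal D$. The law of $\hat\theta$ is therefore the same for all $\omega$. On the other hand, $F_\omega(\theta)=M\bar q+\bar\chi\,s(K\theta+\omega)$. For every $\theta$,

$$\int_0^1F_\omega(\theta)^2d\omega=M^2\bar q^2+2M\bar q\,\bar\chi\bar s+\bar\chi^2\int_0^1s^2 .$$

By Fubini's theorem, this is also the averaged error of every clipped-gradient method. As $\epsilon\to0$, it tends to

$$M^2\bar q^2+2M\Delta\bar q\bar s+\Delta^2 .$$

If $B\le M$, take $\bar s=0$ and $\bar q\uparrow B/M$. If $B>M$, take $\bar q\uparrow1$ and $\bar s\uparrow\min\{1,(B-M)/\Delta\}$, using $\bar s=0$ when $\Delta=0$. In each case the limit is $\mathsf V$.

**The case $\beta=0$.** Let $u$ be any Lipschitz $1$-periodic function with mean zero and $|u|\le M$, and let $\chi=(|u|-c)_+$. Choose $s$ as above with $s(x+\frac12)=-s(x)$. Take $Z\sim\mathrm{Unif}[0,1]$ and

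$$\nabla\ell_\omega(\theta;z)=u(N\theta-z)+s(N\theta/2+\omega)\,\chi(N\theta-z),\qquad\ell_\omega(0;z)=0. \tag{7}$$

The second term changes sign under $\theta\mapsto\theta+1/N$. Hence the gradient has period $2/N$ and mean zero, and $|\ell_\omega|\le2G/N\le\ell_{\max}$ for large $N$. By (5) again, every clipped-gradient method has averaged error

$$\Big(\int_0^1\chi\Big)^2\int_0^1s^2. \tag{8}$$

Taking $u=Mq$ with $\bar q=0$ and letting $\epsilon\to0$ gives $\Delta^2=\mathsf V$.

**PCSGD.** With a uniformly chosen iterate as output, PCSGD is a clipped-gradient method. Since $\mathcal E_T\le G^2$, the reverse Fatou lemma shows that its bias, averaged over $\omega$, is at least $\mathsf V-\delta$. ∎

## D Proof of Theorem 3

### D.1 Upper Bound

**Lemma 4.** *Under A2 and A4, the following hold at every $\theta$.*

*(a) If $\|F\|\le c/2$, then $\|h-F\|\le4b$.*

*(b) If $\|F\|>c/2$ and $\|F\|\ge1000b$, then $\langle F,h\rangle\ge c\|F\|/10$.*

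*(c) $\|F\|\min\{\|F\|,c\}\le20\,Q_{8\rho}+C_1r\min\{r,c\}$.*

*Proof.* Write the stochastic gradient as $g=F+\xi$.

(a) We have
$$\|g-\mathrm{clip}_c(g)\|\le(1-c/G)\,\|g\|\,\mathbf 1\{\|g\|>c\}.$$
On the event $\|g\|>c\ge2\|F\|$, we have $\|g\|\le2\|\xi\|$, and hence also $\|g\|\le4\|\xi\|^2/c$. Take expectations of both bounds.

(b) If $c\ge7G/8$, then $\|h-F\|\le G-c\le c/7$, which suffices. Otherwise $\min\{\sigma,\sigma^2/c\}\le8b\le0.008\|F\|$. As $c<2\|F\|$, this implies $\sigma^2\le0.016\|F\|^2$. By Chebyshev's inequality, $\|\xi\|\le\|F\|/2$ with probability at least $0.936$.

On that event, $\|g\|>c/4$ and the angle between $g$ and $F$ is at most $30^\circ$. The component of $\mathrm{clip}_c(g)$ along $F$ is then at least $c/5$. It is always at least $-c$, so its mean is at least $0.936c/5-0.064c>c/10$.

(c) Suppose first that $\|F\|\ge1000r$, so that $8\rho\le0.008\|F\|$. If $\|F\|\le c/2$, part (a) gives $Q_{8\rho}\ge\|F\|^2/2$. If $\|F\|>c/2$, part (b) gives $Q_{8\rho}\ge0.09c\|F\|$. Either bound implies (c).

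Now suppose that $\|F\|<1000r$. Then $\|h\|\le2000\min\{r,c\}$. This follows from $\|h\|\le c$, together with (a) when $\|F\|\le c/2$ and with $c<2\|F\|$ otherwise. Both $|Q_{8\rho}|$ and the left side of (c) are thus at most absolute multiples of $r\min\{r,c\}$. ∎

Since $\|F\|\le G$ and $c\le G$, we have $\|F\|^2\le(G/c)\|F\|\min\{\|F\|,c\}$. Lemmas 2 and 4(c) give

$$\mathcal E_T\le C_1\min\{Gr,Gr^2/c\}+O(\varepsilon_T).$$

Together with $\mathcal E_T\le G^2$, this proves part 1.

### D.2 Lower Bound

We build two instances whose mean update never vanishes, and add steep periodic drops to each.

Set $w=\ell_{\max}/(4G)$. For $0<\tau\le1/2$, let $\Pi_\tau$ have period $w/\tau$. In each period it vanishes except for one trapezoid of height $1$ and area $w$, whose two ramps have width $w/16$. Then:

- $\Pi_\tau$ has mean $\tau$ and Lipschitz constant $16/w$;
- it equals $1$ on a fraction $15\tau/16$ of a period, and lies in $(0,1)$ on a fraction $\tau/8$;
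- $|\int_0^x(\Pi_\tau-\tau)|\le w$ for every $x$.

**Lemma 5.** *Let $0<\eta\le G/2$. Suppose that the instance with loss $\phi(\theta-z)$ and map $\mathcal D$ satisfies A3 and A4, and that*

$$|\phi|\le\tfrac34\ell_{\max},\qquad\eta-G\le\phi'\le G/2,\qquad\mathrm{Lip}(\phi')\le128G^2/\ell_{\max}.$$

*Suppose also that, for $Z\sim\mathcal D(\theta)$, the law of $Y=\phi'(\theta-Z)$ does not depend on $\theta$, with $\mathbb EY\ge0$ and $h_0:=\mathbb E\,\mathrm{clip}_c(Y-\eta)>0$. Then some instance satisfying A1–A4 with $L=200G^2/\ell_{\max}$ has $\mathsf{Bias}\ge G\eta h_0/(5c)$ from every initial point.*

*Proof.* Let $\tau=\eta/(\eta+G/2)\ge\eta/G$ and $m=(\eta+G/2)\Pi_\tau-\eta$. The function $m$ has mean zero and range $[-\eta,G/2]$. Its Lipschitz constant is at most $64G^2/\ell_{\max}$, and $|\int_0^\theta m|\le\ell_{\max}/4$. Therefore

$$\ell(\theta;z)=\phi(\theta-z)+\int_0^\theta m$$

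satisfies A1–A4. The functions $F=\mathbb EY+m$ and $h=\mathbb E\,\mathrm{clip}_c(Y+m)$ are periodic and Lipschitz, with $h_0\le h\le c$.

Let $\mathrm{avg}$ denote the average over a period, and set

$$A=\frac{\mathrm{avg}(F^2/h)}{\mathrm{avg}(1/h)} .$$

The function $\Psi'=(F^2-A)/h$ is periodic, Lipschitz and of mean zero, so its primitive $\Psi$ is bounded. Lemma 3 gives $\mathcal E_T\to A$. Finally, $F\ge G/2$ on a fraction $15\tau/16$ of a period. Hence

$$\mathrm{avg}(F^2)\ge\frac{G\eta}5,\qquad A\ge\frac{h_0}c\,\mathrm{avg}(F^2)\ge\frac{G\eta h_0}{5c}. \tag{9}$$

This proves the lemma. ∎

**Motion caused by distribution shift.** Suppose $\rho>0$, and let $a=\min\{\rho,G\}/2$ and $\mathcal D=\mathcal D_\beta$. Let $\phi'=a$ on $[0,1/\beta]$. On each side, let $\phi'$ fall linearly to zero over a length $\ell_{\max}/(2a)$ and then stay zero.

Since $a\le B/2$, we have $\int\phi'=a/\beta+\ell_{\max}/2\le\frac32\ell_{\max}$. Thus $\phi$ can be centered so that $|\phi|\le\frac34\ell_{\max}$. The Lipschitz constant of $\phi'$ is $2a^2/\ell_{\max}$. Its oscillation on any interval of length $1/\beta$ is therefore at most $4a^2/B\le\rho^2/B\le\sigma$, which proves A4.

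Here $Y=a$. Lemma 5 applies with $\eta=a/2$ and $h_0=\min\{a/2,c\}$, and gives $\mathsf{Bias}\ge\psi(\rho)/80$.

**Motion caused by clipping.** Suppose $c<G$. We use a smoothed two-point noise, following Koloskova et al. (2023). Nekrasova et al. (2026) also use such noise to keep the mean clipped gradient of one sign. Define

$$S=\min\{G,\max\{2c,\sigma\}\},\qquad\nu=\frac{\sigma^2}{8S^2}\le\frac18,\qquad k=\min\{S-c,\,c\},$$

$$y=\frac{\nu(c+k/2)}{1-\nu}<c,\qquad\eta=\nu(S-c-k/2).$$

Take $Z\sim\mathrm{Unif}[0,w/\nu]$ for every $\theta$, and let $\phi'=-(S+y)(\Pi_\nu-\nu)$ with $\phi(0)=0$. Then $\mathbb EY=0$ and

$$\phi'-\eta=y-(S+y)\Pi_\nu .$$

We have $|\phi|\le2Gw=\ell_{\max}/2$ and $\eta-G\le\phi'\le\nu(S+y)\le G/4$. The Lipschitz constant of $\phi'$ is at most $32G/w=128G^2/\ell_{\max}$. The variance is at most $4S^2\nu\le\sigma^2$, and $0<\eta\le G/8$.

To bound $h_0$, compare $\mathrm{clip}_c(y-(S+y)\Pi_\nu)$ with $y-(c+y)\Pi_\nu$, whose mean is $\nu k/2$. The two agree where $\Pi_\nu\in\{0,1\}$. On the ramps, the first falls below the second by at most $\min\{S-c,2c\}\le2k$. Hence

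$$h_0\ge\frac{\nu k}2-\frac\nu8\cdot2k=\frac{\nu k}4 .$$

If $G\le2c$, then $S=G$, $k=G-c$ and $\nu k\ge b/16$. If $G>2c$, then $S-c\ge S/2$ and $\nu k=\min\{\sigma^2/(32c),\,c/8\}$. In both cases,

$$\nu(S-c)\ge b/32,\qquad\nu k\ge\min\{b,c\}/32. \tag{10}$$

Thus $\eta\ge b/64$ and $h_0\ge\min\{b,c\}/128$. Lemma 5 gives a bias of at least an absolute multiple of $\psi(b)$.

Since $\psi(r)\le4\max\{\psi(\rho),\psi(b)\}$, one of the two instances proves part 2. If $r=0$, there is nothing to prove. ∎

## E Proofs of Theorems 4 and 5 and Corollary 1

### E.1 Proof of Theorem 4

We pair $\xi$ with $-\xi$, as in Chen et al. (2020). Since $\mathrm{clip}_c$ is odd, $h=\mathbb E\,k_\xi$, where

$$k_\xi=\tfrac12\big[\mathrm{clip}_c(\xi+F)-\mathrm{clip}_c(\xi-F)\big].$$

Projections are firmly nonexpansive, so $\|k_\xi\|^2\le\langle k_\xi,F\rangle$. Equivalently, $\|k_\xi-F/2\|\le\|F\|/2$. By A5, $k_\xi=F$ with probability at least $p$. Therefore

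$$\Big\|h-\frac{1+p}2F\Big\|\le\frac{1-p}2\|F\| .$$

Squaring and rearranging gives

$$p\|F\|^2\le(1+p)\langle F,h\rangle-\|h\|^2\le(1+p)Q_B+\frac{(1+p)^2B^2}4 .$$

Lemma 2 completes the proof. ∎

### E.2 Proof of Theorem 5

**The mean clipped gradient.** Let $e,e_\perp$ be an orthonormal basis of $\mathbb R^2$. Define $H(g)=\mathbb E\,\mathrm{clip}_c(g+Xe)$, so that $H(0)=0$.

The Jacobian of $\mathrm{clip}_c$ at $Xe$ is $I$ if $|X|<c$, and $(c/|X|)e_\perp e_\perp^\top$ if $|X|>c$. By dominated convergence, $H$ is differentiable at zero with Jacobian

$$J=\alpha\big(ee^\top+\kappa\,e_\perp e_\perp^\top\big),\qquad\alpha=\Pr(|X|<c).$$

The matrix $J$ maps $\sqrt\kappa\,e+e_\perp$ to a positive multiple of $e+\sqrt\kappa\,e_\perp$. The cosine of the angle between these two vectors is $2\sqrt\kappa/(1+\kappa)$. Rotate the basis so that the second vector points along the first coordinate axis. The first vector is then proportional to $(1,k_0)$, where

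$$1+k_0^2=\Gamma(\kappa),\qquad\big(J(1,k_0)^\top\big)_2=0 .$$

Put $a=(1-\delta)B$ and $\bar k=|k_0|+1$. Take $\beta$ small enough that $a(1+\bar k)\le\min\{c/2,\,G-S\}$. On $[-\bar k,\bar k]$, define

$$\lambda_a(k)=H_2(a,ak)/a .$$

Projections are monotone, and no clipping occurs here when $|X|\le c/2$. With $\alpha'=\Pr(|X|\le c/2)>0$, it follows that

$$\lambda_a(k)-\lambda_a(k')\ge\alpha'(k-k')\qquad\text{for }k>k'. \tag{11}$$

As $a\to0$, we have $\lambda_a(k)\to J_{22}(k-k_0)$ for each $k$. For small $\beta$, the continuous function $\lambda_a$ thus has a unique zero $k_a\in(-\bar k,\bar k)$, and $k_a\to k_0$. Set $F^\star=(a,ak_a)$. Then $\|F^\star\|^2\ge(1-\delta)^3\Gamma(\kappa)B^2$ for all sufficiently small $\beta$.

**The instance.** The quantile function of $X$ is Lipschitz. Traversing it forward and then backward defines a Lipschitz $1$-periodic function $\Xi'$ whose value at a uniform point has the law of $X$. It has mean zero, so its primitive $\Xi$ is bounded.

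Let $\phi'=a$ on $[0,1/\beta]$, and let it fall linearly to zero over a length $\delta\ell_{\max}/a$ on each side. Then $\int\phi'=(2-\delta)\ell_{\max}$, so $\phi$ can be centered with $|\phi|\le(1-\delta/2)\ell_{\max}$.

For $\theta=(x,y)$ and $z=(z_1,z_2)$, define $\mathcal D(\theta)=\mathcal D_\beta(x)\otimes\mathrm{Unif}[0,1]$ and

$$\ell(\theta;z)=\phi(x-z_1)+\frac{a\bar k}N\sin(Ny)+\frac1N\,\Xi\big(N\langle e,\theta\rangle+z_2\big).$$

For large $N$, the loss is bounded by $\ell_{\max}$. Its gradient is Lipschitz and has norm at most $a(1+\bar k)+S\le G$. Thus A1–A3 hold. Under $\mathcal D(\theta)$, the gradient has the law of $F(\theta)+Xe$, where

$$F(\theta)=(a,\ a\bar k\cos Ny).$$

This proves property 1.

**Convergence.** Let $j(y)=\bar k\cos Ny-k_a$, so that $\|F(\theta)-F^\star\|^2=a^2j(y)^2$. The function $j$ takes both signs. We can therefore choose $\mu>0$ so that

$$\Psi'(y)=j(y)_+-\mu\,(-j(y))_+$$

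has mean zero over a period. Its primitive $\Psi$ is bounded and has a Lipschitz derivative. Since $h_2(\theta)=a\lambda_a(\bar k\cos Ny)$, inequality (11) gives

$$\Psi'(y)\,h_2(\theta)\ge a\alpha'\min\{1,\mu\}\,j(y)^2 .$$

Lemma 3, applied to $\theta\mapsto\Psi(y)$, proves property 2. ∎

### E.3 Proof of Corollary 1

For part 1, Theorem 4 gives the upper bound. For the lower bound, take a small $\delta$ and $S=(1+\delta)c<G$. Let $X$ be uniform on

- $[-c/2,c/2]$ with probability $p$;
- $\{c\le|x|\le S\}$ with probability $(1-p)(1-\delta)$;
- $[-S,S]$ with the remaining probability.

The instance of Theorem 5 then satisfies A5, and $\kappa\ge1/((1+\delta)(p+\delta))$. Its bias is $\|F^\star\|^2$. Let $\beta\downarrow0$ and then $\delta\downarrow0$.

For part 2, we have

$$\kappa-1=\frac{c\int_c^Se^{-x^2/(2s^2)}x^{-1}dx}{\int_0^ce^{-x^2/(2s^2)}dx}\ge\int_c^s\Big(1-\frac{x^2}{2s^2}\Big)\frac{dx}x\ge\log\frac sc-\frac14 .$$

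The claim follows from $\Gamma(\kappa)\ge\kappa/4$. ∎

## F Proof of Theorem 6

**Upper bound.** Write $F_t=F(\theta_t)$. Lemmas 2 and 4(c) give

$$Y_T:=\frac1T\sum_{t<T}\|F_t\|\min\{\|F_t\|,c\}\le C_1r^2+20U_T .$$

Call $t$ *good* if $\|e_t\|\le c/100$, and let $P_T$ be the fraction of indices that are not good. By Lemma 2, $\mathbb EP_T\to0$ and $\mathbb EU_T\to0$.

Take $C_0\ge2000$. By Lemma 4(a), a good index with $\|F_t\|\le c/100$ has $\|\hat h_t\|\le3c/100$ and is accepted. By Lemma 4(b), a good index with $\|F_t\|>c/2$ has $\|\hat h_t\|\ge9c/100$ and is rejected.

The fraction of indices with $\|F_t\|>c/100$ is at most $10^4Y_T/c^2$. For a large enough absolute constant $C_0$, it follows that at least $T/2$ indices are accepted with probability tending to one. On that event, the average of $\|F_t\|^2$ over the accepted indices is at most $2(Y_T+G^2P_T)$. Off that event, the gap is at most $G^2$. Hence

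$$\limsup_{T\to\infty}\mathbb E\|F(\hat\theta)\|^2\le2C_1r^2 .$$

**Lower bound.** Suppose $\rho>0$. The first instance of §D.2, taken without the term $\int_0^\theta m$, has $F\equiv\rho/2$. Every output has gap $\rho^2/4$ on it.

Suppose $b>0$, and take $S$ and $\nu$ from §D.2. Use the family (7) with a Lipschitz, mean-zero $u$ satisfying $|u|\le(S+c)/2$. Choose $u$ to vanish outside a set of measure $\nu$ per period, and to have magnitude $(S+c)/2$ on a set of measure $\nu/2$.

The gradients then have second moment at most $\nu S^2\le\sigma^2$, so A4 holds. By (10), $\int_0^1\chi\ge\nu(S-c)/4\ge b/128$. With $\epsilon\le1/2$, formula (8) is at least an absolute multiple of $b^2$. The larger of the two bounds is at least $r^2/C$. ∎

**The case $4c\le\rho\le G$.** Take the first instance of §D.2, now including the term $\int_0^\theta m$, and translate that term by a uniformly random fraction of its period. Every gradient used by PCSGD is at least $a/2=\rho/4\ge c$, so it is clipped to $c$. The trajectory is therefore independent of the translation. By (9), every output rule based on the trajectory has average gap $\mathrm{avg}(F^2)\ge G\eta/5=G\rho/20$.
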